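# The Dense k-Subgraph Problem and the Order of Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how well a semidefinite relaxation can approximate the dense $k$-subgraph problem when its matrices have limited order and its feasible region does not depend on the input graph. Allowing quasi-polynomially many constraints, we determine the best possible ratio, up to polylogarithmic factors, in two cases. With linear inequalities and one matrix of order $\tilde O(n)$, it is $n^{1/3}$ for the worst $k$. With matrices of order at most $c\le n^{1/3}$, it is $\min\{k,\,n/k,\,\sqrt{n/c}\}$ for every $k$.

## 1 Introduction

In the *dense $k$-subgraph* (DkS) problem one is given a graph on $n$ vertices and seeks $k$ vertices that span as many edges as possible. Feige, Kortsarz and Peleg [FKP] gave two combinatorial algorithms for it. Algorithm A counts walks of length 2 and has ratio $O(n^{1/3})$. Algorithm B counts longer walks and has ratio $O(n^{1/3-\epsilon})$ for some $\epsilon>0$. Relying on an example of Feige and Seltser [FS] for the natural vector program, they suggested that the semidefinite approach cannot pass $n^{1/3}$.

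We prove this for *every* relaxation whose semidefinite part has nearly linear order. The relaxation may use any variables and any quasi-polynomial family of linear inequalities. As usual for extended formulations, the input graph may affect only the objective function. We call a semidefinite constraint a *block*, and regard a linear inequality as a block of order 1. In this model we obtain the following unconditional results.

1. With quasi-polynomially many linear inequalities and further blocks of total order $\tilde O(n)$, the best ratio achievable for all $k$ is $\tilde\Theta(n^{1/3})$. Thus Algorithm A is essentially as good as any such relaxation, and Algorithm B beats all of them by a polynomial factor.

2. With quasi-polynomially many blocks of order at most $c\le n^{1/3}$, the best ratio is $\tilde\Theta(\min\{k,n/k,\sqrt{n/c}\})$ for every $k$. In particular, polynomially many blocks of order $n^{1/3}$ match Algorithm A, and blocks of polynomially smaller order do not.

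The upper bounds are Theorem 3.1. Both lower bounds follow from Theorem 4.1, which also allows the two kinds of constraints together.

Two lines of earlier work are close to ours.

- *Gaps for particular relaxations.* Following [FS], Bhaskara et al. [BCGVZ] proved a gap of $\tilde\Omega(n^{1/4})$ for $\Omega(\log n/\log\log n)$ rounds of the Sherali–Adams hierarchy together with one block of order $n$. Jones et al. [JPRX] proved a gap of nearly $n^{1/4}$ for the sum-of-squares hierarchy. The program in [BCGVZ] has minimum degree constraints that depend on the graph. So does the linear program behind the $O(n^{1/4+\epsilon})$ algorithm of [BCCFV]. Such constraints are outside our model.

- *Lower bounds for arbitrary relaxations.* The model comes from [BFPS, CLRS, LRS]. Strong bounds on total size are now known for constraint satisfaction [KMR, KL] and for matching [OAI]. Blocks of limited order were studied for the correlation polytope in [FP] and for the semidefinite cone in [SP]. We know of no way to obtain the exponents above from these results.

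Our lower bound starts from an idea of Fawzi [Faw], who tests the slack functions of a linear program against a random quadratic polynomial. We use such a polynomial to build a feasible point, and add a nonnegative correction that makes all the blocks semidefinite. The work lies in keeping this correction small. For a large block we use a change of density in the manner of Lewis [Lew]. For a small block we apply the decomposition of [GLMWZ, KMR] separately in each direction, and combine the outcomes into one matrix inequality. The upper bounds translate the analysis of Algorithm A, using the sketch of [AMS] to reduce the order of the blocks.

Ratios below $n^{1/3}$, and edge weights, are discussed in Section 5.

## 2 Definitions

Fix $2\le k\le n$. For a graph $G$ on $[n]$, let $e_G(S)$ be the number of edges inside $S$, and let $\mathrm{opt}=\mathrm{opt}(G)=\max_{|S|=k}e_G(S)$.

**Definition 2.1** *An $(R,c,b)$-relaxation of DkS, for $R,c,b\ge1$, consists of the following.*

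- *A real affine space of any finite dimension, with a point $\xi_S$ for each $k$-set $S$.*
- *Affine maps $B_0,B_1,\dots,B_R$ from this space to symmetric matrices, with $B_i(\xi_S)\succeq0$ for all $i$ and $S$. The order of $B_0$ is at most $b$, and the other orders are at most $c$.*
- *For each graph $G$, an affine function $g_G$ with $g_G(\xi_S)=e_G(S)$ for all $S$.*

Linear equations are absorbed into the affine space and cost nothing. Several large blocks can be placed along the diagonal of $B_0$.

**Definition 2.2** *A point $\xi$ is* feasible *if $B_i(\xi)\succeq0$ for all $i$. The* value *$\mathrm{val}(G)$ is the supremum of $g_G$ over the feasible points. The* ratio *of the relaxation is the maximum of $\mathrm{val}(G)/\mathrm{opt}(G)$ over graphs with at least one edge.*

**Notation.** $|a|$ is the Euclidean norm of a vector $a$, and $|a|_1$, $|a|_\infty$ are its other usual norms. $\mathbf 1_U$ is the indicator vector of a set $U$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. Quasi-polynomial means at most $2^{(\log n)^{O(1)}}$.

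## 3 Relaxations with ratio $O(n^{1/3})$

**Theorem 3.1** *Let $\kappa=\min\{k,n/k\}$.*

*(a) There is a relaxation with $O(n^2)$ linear inequalities and one block of order $n$ whose ratio is $O(\min\{\kappa,\sqrt{n/\kappa}\})$. This is $O(n^{1/3})$ for every $k$.*

*(b) For $1\le c\le n^{1/3}$, there is a relaxation with $n^{O(1)}$ blocks of order at most $c$ whose ratio is $O(\min\{\kappa,\sqrt{n/c}\})$.*

Both relaxations extend one linear program, which accounts for Procedures 1 and 2 of [FKP]. The blocks supply the convexity step in the analysis of their Procedure 3.

### 3.1 The linear constraints

The variable is a symmetric matrix $X$, intended to be $\mathbf 1_S\mathbf 1_S^T$. Write $x_u=X_{uu}$, and require
$$0\le X_{uv}\le x_u\le 1,\qquad \sum_u x_u=k,\qquad \sum_v X_{uv}=kx_u .$$
The objective is $\frac12\mathrm{tr}(AX)$, where $A$ is the adjacency matrix of $G$.

**Lemma 3.2** *For $\alpha,\beta\in[0,1]^n$,*
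$$\alpha^TA\beta\le 2\,\mathrm{opt}\,(1+3|\alpha|_1/k)(1+3|\beta|_1/k).$$

**Proof:** Let $r=\lfloor k/2\rfloor\ge k/3$ and $m=\lceil|\alpha|_1/r\rceil\le 1+3|\alpha|_1/k$. The vector $\alpha$ is a convex combination of indicators of sets of size at most $mr$. Each such set splits into $m$ sets of size at most $r$. Treat $\beta$ in the same way. For $|U|,|U'|\le r$ we have $\mathbf 1_U^TA\mathbf 1_{U'}\le 2e_G(U\cup U')\le2\,\mathrm{opt}$. $\square$

If $G$ has fewer than $\lfloor k/2\rfloor$ edges, then one $k$-set contains them all and $\mathrm{val}=\mathrm{opt}$. So assume from now on that $\mathrm{opt}\ge k/3$. The objective is at most $k^2/2\le\frac32k\cdot\mathrm{opt}$. It is also at most $\frac12x^TA\mathbf 1\le16(n/k)\,\mathrm{opt}$. Hence the linear program has ratio $O(\kappa)$.

### 3.2 Counting walks

Let $H$ consist of $k$ vertices of highest degree, and let $D$ be the smallest degree in $H$. Lemma 3.2 gives
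$$kD\le \mathbf 1_H^TA\mathbf 1\le 32(n/k)\,\mathrm{opt}. \tag{1}$$
The edges meeting $H$ contribute at most $\mathbf 1_H^TAx\le32\,\mathrm{opt}$ to the objective. Delete them, and let $A'$ be the adjacency matrix of the remaining graph. Each column $a_u$ of $A'$ has at most $D$ ones. Put
$$\Gamma=\mathrm{tr}(A'X),\qquad \Lambda=\mathrm{tr}(A'^2X)=\sum_u a_u^TXa_u .$$
The objective is at most $32\,\mathrm{opt}+\Gamma/2$. The quantity $\Lambda$ counts walks of length 2, weighted by the entry of $X$ at their endpoints.

**Lemma 3.3** $k\Lambda=O(n/\kappa)\cdot\mathrm{opt}^2$.

**Proof:** Let $X_v$ be column $v$ of $X$. If $x_v>0$, then $X_v/x_v$ lies in $[0,1]^n$ and has sum $k$. By Lemma 3.2,
$$\Lambda=\sum_{v:\,x_v>0}x_v\,a_v^TA'(X_v/x_v)\le 8\,\mathrm{opt}\,(k+3D).$$
Now $k\le3\,\mathrm{opt}$ and (1) give $k\Lambda\le(24k+768n/k)\,\mathrm{opt}^2$. $\square$

### 3.3 Adding one large block

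Add the constraint $X\succeq0$. The Cauchy–Schwarz inequality for the matrices $X^{1/2}$ and $A'X^{1/2}$ gives $\Gamma^2\le k\Lambda$. Together with Lemma 3.3, this proves part (a).

### 3.4 Adding many small blocks

If $c=1$ or $\kappa<c$, then $\kappa\le\sqrt{n/c}$ and the linear program already proves part (b). So let $2\le c\le\kappa$, and put $m=c-1$.

Take a family of $n^{O(1)}$ matrices $Z\in\{\pm m^{-1/2}\}^{m\times n}$ such that the entries of a random member are unbiased and 4-wise independent [ABI]. For each vertex $u$, add a symmetric matrix variable $Y^u$. Its intended value is $\mathbf 1_S\mathbf 1_S^T$ if $u\in S$, and $0$ otherwise. Require, for all $u,v,w$ and $Z$,
$$Y^u_{vw}\le X_{vw},\qquad Y^u_{vv}=X_{uv},\qquad 
\begin{pmatrix}x_u&(ZX_u)^T\\ ZX_u&ZY^uZ^T\end{pmatrix}\succeq0 .$$
The intended values satisfy these constraints, and the blocks have order $c$.

For a 0–1 vector $a$, 4-wise independence gives $\mathbb E\,Z^TZ=I$ and
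$$\mathbb E\,(Z^TZa)(Z^TZa)^T=\Big(1+\frac1m\Big)aa^T+\frac{|a|^2I-2\,\mathrm{diag}(a)}m .$$
Evaluate the quadratic form of the block at the vector $(-d,Za_u)$, and average over $Z$. Since $\mathrm{tr}\,Y^u=kx_u$, we get
$$0\le d^2x_u-2d\,a_u^TX_u+2a_u^TXa_u+Dkx_u/m .$$
Sum over $u$ and set $d=\Gamma/k$. Then
$$\Gamma^2\le 2k\Lambda+Dk^3/m .$$
By (1), $Dk^3\le32nk\,\mathrm{opt}\le96n\,\mathrm{opt}^2$. As $\kappa\ge c$, Lemma 3.3 yields $\Gamma=O(\sqrt{n/c})\cdot\mathrm{opt}$. This proves part (b).

## 4 A matching lower bound

**Theorem 4.1** *Let $t=\lceil\log_2(n^4Rcb)\rceil$. Every $(R,c,b)$-relaxation of DkS has ratio*
$$\Omega\left(\frac1{t^4}\,\min\left\{k,\ \frac nk,\ \sqrt{\frac nc},\ \frac n{\sqrt{bk}}\right\}\right),$$
*where the implied constant is absolute.*

For the first result of the introduction, take $c=1$, $b=\tilde O(n)$ and $k=\lceil n^{1/3}\rceil$. For the second, take $b=1$.

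Every ratio is at least 1, so we may assume that the minimum exceeds $t^4$. This forces $n/k>256$ and $k>10^6$.

Let $q=\lfloor n/k\rfloor$, $\mu=1/q\le2k/n$ and $p=1/k$. Fix $k$ disjoint *parts* of $q$ vertices each. A *pair* will mean a set $e=\{u,v\}$ of two vertices from different parts. The graph $G$ contains each pair independently with probability $p$, and has no other edges. Let $G_e$ be the indicator of $e\in G$.

A *transversal* is a set with one vertex from each part. From now on, $\mathbb E$ denotes the average over a uniform transversal $S$. Probabilities over the graph are written $\Pr_G$. Define the following functions of $S$:
$$s_u=\mathbf 1[u\in S],\qquad z_u=s_u-\mu,\qquad z_{\{u,v\}}=z_uz_v,\qquad \varphi=\sum_e(G_e-p)z_e .$$
Then $\mathbb E\varphi=0$ and $z_e\ge-\mu$.

Within one part, the $z_u$ have covariance matrix $\mu\Pi$, where $\Pi$ is the projection orthogonal to the constant vectors. Hence the $z_e$ between two given parts have covariance matrix $\mu^2\,\Pi\otimes\Pi$. Those belonging to different pairs of parts are orthogonal. It follows that every function $f$ satisfies
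$$\sum_e(\mathbb E\,z_ef)^2\le\mu^2\,\mathbb Ef^2 . \tag{2}$$

We view a block as a function $B(S)=B(\xi_S)\succeq0$. The plan is to find a function $w\ge0$ with small mean, independent of $G$, such that for most $G$ all blocks satisfy $\mathbb E[(w+\varphi)B]\succeq0$. This condition is unaffected by replacing $B$ with $LBL^T$ for an invertible $L$. It is also unaffected by removing the common kernel of the matrices $B(S)$, so we assume $\mathbb EB\succ0$. We write $C_e=\mathbb E[z_eB]$, so that
$$\mathbb E[\varphi B]=\sum_e(G_e-p)C_e,\qquad C_e\succeq-\mu\,\mathbb EB .$$

Both kinds of block are handled through a one-sided tail bound. Let $\psi(x)=\exp(-x)-1+x$. For $x\ge-1$,
$$\psi(x)\le x^2\qquad\text{and}\qquad\psi(x)\le\frac{2x^2}{x+2}. \tag{3}$$
Indeed, $\psi(x)\le x^2$ on $[-1,0]$, and $\psi(x)\le\min\{x^2/2,x\}$ for $x\ge0$.

**Lemma 4.2** *Let $T_e$ be fixed symmetric matrices of order $m$ with $\sum_e\psi(T_e)\preceq\sigma I$. Then*
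$$\Pr_G\Big[\sum_e(G_e-p)T_e\succeq-(p\sigma+t)I\Big]\ge1-m\exp(-t).$$

**Proof:** Tropp's inequality [Tro, Theorem 3.6] states that independent bounded random symmetric matrices $Y_e$ satisfy
$$\Pr\Big[\lambda_{\max}\Big(\sum_eY_e\Big)\ge\lambda\Big]\le\exp(-\lambda)\,\mathrm{tr}\exp\Big(\sum_e\log M_e\Big),$$
where $M_e$ is the expectation of $\exp(Y_e)$. Take $Y_e=-(G_e-p)T_e$. Then
$$\log M_e=pT_e+\log\big(I+p(\exp(-T_e)-I)\big)\preceq p\,\psi(T_e),$$
so the trace is at most $m\exp(p\sigma)$. $\square$

### 4.1 A large block

**Lemma 4.3** *Let $B$ have order at most $b$. There is a function $w_0\ge0$, independent of $G$, with $\mathbb Ew_0\le(t+1)\mu(1+\sqrt{pb})$ and*
$$\Pr_G\big[\mathbb E[(w_0+\varphi)B]\succeq0\big]\ge1-b\exp(-t).$$

**Proof:** Maximize $\ln\det Q-\frac12\mathbb E(\mathrm{tr}\,QB)^2$ over positive definite matrices $Q$. Since $\mathbb EB\succ0$, this function tends to $-\infty$ both at infinity and at singular matrices. So a maximum exists, and there $Q^{-1}=\mathbb E[\mathrm{tr}(QB)B]$.

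Replace $B$ by $Q^{1/2}BQ^{1/2}$, and put $\ell=\mathrm{tr}\,B$. Now $\mathbb E[\ell B]=I$. Taking traces gives $\mathbb E\ell^2\le b$, and hence $\mathbb E\ell\le\sqrt b$. Also $B^2\preceq\ell B$, so $\mathbb EB^2\preceq I$. Applying (2) to each coordinate of $Bh$, for an arbitrary vector $h$, gives
$$\sum_eC_e^2\preceq\mu^2I .$$

Let $\tau=\mu\sqrt p$ and $W=\mathbb E[(\mu+\tau\ell)B]=\mu\,\mathbb EB+\tau I$. Put $T_e=W^{-1/2}C_eW^{-1/2}$. Then $T_e\succeq-I$. By (3), and using $W^{-1}\preceq I/\tau$ twice,
$$\sum_e\psi(T_e)\preceq W^{-1/2}\Big(\sum_eC_eW^{-1}C_e\Big)W^{-1/2}\preceq\frac{\mu^2}{\tau^2}I=\frac1pI .$$
By Lemma 4.2, $\mathbb E[\varphi B]\succeq-(t+1)W$ with the stated probability. Take $w_0=(t+1)(\mu+\tau\ell)$. $\square$

### 4.2 Small blocks

The function $w_0$ depends on the block, and we cannot pay for $R$ such functions. For the small blocks, nearly all of the correction will be one constant shared by all of them.

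The obstacle is that a block may be concentrated on transversals that contain a few particular vertices. The next lemma isolates those vertices. Put $\delta=n^42^{-t}\le1/(Rc)$.

**Lemma 4.4** *Let $f$ map transversals to $[0,1]$. One can choose sets $F(S)\subseteq S$ with $|F(S)|\le t$ so that the functions $z'_e=z_e-\mathbf 1[e\subseteq F(S)]$ satisfy*
$$\mathbb E\Big[f\cdot\Big(\sum_ea_ez'_e\Big)^2\Big]\le K(\mathbb Ef+\delta)$$
*for every unit vector $a$. Here $K$ is an absolute constant times $\mu t^4$.*

The proof is given in the appendix. Let
$$\Delta=pt^2+2\mu t+(t+2)\sqrt{pcK}.$$

**Lemma 4.5** *Let $B$ have order at most $c$. There is a function $\omega\ge0$, independent of $G$, with $\mathbb E\omega=c$ and*
$$\Pr_G\big[\mathbb E[(\Delta(1+\delta\omega)+\varphi)B]\succeq0\big]\ge1-c\exp(-t).$$

**Proof:** We first normalize $B$ by the argument of Kiefer and Wolfowitz [KW]. Let $M_0$ have maximum determinant in the convex hull of the matrices $B(S)$. Differentiating in the direction of $B(S)$ gives $\mathrm{tr}(M_0^{-1}B(S))\le c$. So $B(S)\preceq M:=cM_0$ for all $S$. Write $M=\mathbb E[\omega B]$ with $\omega\ge0$ and $\mathbb E\omega=c$. Change basis so that
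$$\mathbb E[(1+\delta\omega)B]=\mathbb EB+\delta M=I .$$

Define $\theta$ by $1/\theta=2\mu+\sqrt{pcK}$, and let $T_e=\theta C_e$. Then $T_e\succeq-I/2$. We claim that
$$\sum_e\psi(T_e)\preceq(\theta t^2+2\theta^2cK)\,I. \tag{4}$$

Fix a unit vector $h$, and apply Lemma 4.4 to $f=h^TBh/h^TMh$. The sets $F(S)$ depend on $h$. This does no harm, since (4) can be checked one direction at a time. Split $C_e=C_e^++C'_e$, where
$$C_e^+=\mathbb E\big[\mathbf 1[e\subseteq F(S)]\,B\big]\succeq0,\qquad C'_e=\mathbb E[z'_eB]\succeq-2\mu I .$$
The last inequality holds because $z'_e\ge-2\mu$.

Each $F(S)$ contains at most $t^2/2$ pairs, so
$$\sum_eh^TC_e^+h\le t^2/2 . \tag{5}$$
Next, $B\succeq0$ implies $(Bh)_j^2\le(h^TBh)B_{jj}$ for each coordinate $j$. For a unit vector $a$, the Cauchy–Schwarz inequality and Lemma 4.4 give
$$\Big(\sum_ea_e(C'_eh)_j\Big)^2\le\mathbb E\Big[h^TBh\Big(\sum_ea_ez'_e\Big)^2\Big]\cdot\mathbb EB_{jj}\le K\,h^T(\mathbb EB+\delta M)h=K .$$
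Maximizing over $a$ and summing over $j$,
$$\sum_e|C'_eh|^2\le cK . \tag{6}$$

To combine (5) and (6), fix $e$ and put $\zeta=(T_e+2I)^{-1}T_eh$. Since $\theta C'_e+2I\succeq I$,
$$\begin{aligned}
h^TT_e^2(T_e+2I)^{-1}h&=2\zeta^TT_eh-\zeta^T(T_e+2I)\zeta\\
&\le\theta\big(2\zeta^TC_e^+h-\zeta^TC_e^+\zeta\big)+\big(2\theta\zeta^TC'_eh-|\zeta|^2\big)\\
&\le\theta\,h^TC_e^+h+\theta^2|C'_eh|^2 .
\end{aligned}$$
By (3), $h^T\psi(T_e)h$ is at most twice the left side. Summing over $e$ proves (4).

Lemma 4.2 now gives, with the stated probability,
$$\mathbb E[\varphi B]\succeq-(pt^2+2p\theta cK+t/\theta)I\succeq-\Delta I . \qquad\square$$

### 4.3 The feasible point

Take $w_0$ from Lemma 4.3 for $B_0$, and $\omega_i$ from Lemma 4.5 for $B_1,\dots,B_R$. Let
$$w=w_0+\Delta\Big(1+\delta\sum_{i=1}^R\omega_i\Big).$$
Since $Rc\delta\le1$,
$$\mathbb Ew\le\mathbb Ew_0+2\Delta=O(t^3)\cdot\Big(\frac1k+\frac kn+\sqrt{\frac cn}+\frac{\sqrt{bk}}n\Big). \tag{7}$$
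As $\mathbb E\varphi=0$, the point
$$\xi=\frac{\mathbb E[(w+\varphi)\xi_S]}{\mathbb Ew}$$
is an affine combination of the points $\xi_S$. We check that three events hold simultaneously for some $G$.

*The point is feasible.* We have $B_i(\xi)=\mathbb E[(w+\varphi)B_i]/\mathbb Ew$, and $w$ dominates the correction needed by each block. So $\xi$ is feasible except with probability $(Rc+b)\exp(-t)\le2n^{-4}$.

*Its objective value is large.* Since $w\ge0$, we have $g_G(\xi)\ge\mathbb E[\varphi\,e_G]/\mathbb Ew$. Let $G_{ij}$ be the $q\times q$ adjacency matrix between parts $i$ and $j$. The covariance calculation preceding (2) gives
$$\mathbb E[\varphi\,e_G]=\sum_{i<j}\mu^2\,\|\Pi G_{ij}\Pi\|_F^2 ,$$
where $\|\cdot\|_F$ is the Frobenius norm. Over the choice of $G$, the terms are independent and lie in $[0,1]$. Each has mean $p(1-p)(1-\mu)^2\ge p/8$. By Chebyshev's inequality, the sum is at least $(k-1)/32$ except with probability $64/(k-1)$.

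*The optimum is small.* For a fixed $k$-set $U$, the expectation of $\exp(e_G(U))$ over $G$ is at most $\exp(k)$. A union bound gives $\mathrm{opt}(G)\le3k\ln n$ except with probability $n^{-k}$.

The failure probabilities sum to less than 1. For a graph with all three properties, $\mathrm{val}(G)/\mathrm{opt}(G)=\Omega(1/(\mathbb Ew\cdot\ln n))$. By (7), this proves Theorem 4.1.

## 5 Extensions

### 5.1 The cost of a better ratio

Theorem 4.1 shows that a good ratio requires large blocks, and also a large total order among those blocks.

**Corollary 5.1** *Fix $0<\gamma<1/2$ and $0<\eta<1-2\gamma$, and let $n$ be large. For $k=\lceil n^{\gamma+\eta/3}\rceil$, consider a relaxation with $2^{n^{o(1)}}$ blocks and ratio $O(n^\gamma)$. Its blocks of order greater than $n^{1-2\gamma-\eta}$ have total order greater than $n^{2-3\gamma-\eta}$.*

**Proof:** Otherwise, merge these blocks into $B_0$. All four terms of the minimum in Theorem 4.1 are then $\Omega(n^{\gamma+\eta/3})$, while $t=n^{o(1)}$. $\square$

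To match the ratio $n^{1/3-\epsilon}$ of Algorithm B, a relaxation therefore needs blocks of order nearly $n^{1/3+2\epsilon}$ or more, with total order nearly $n^{1+3\epsilon}$ or more. For ratio $n^{1/4}$, the two exponents are $1/2$ and $5/4$. We do not know whether these bounds are tight when $\gamma<1/3$.

### 5.2 Weighted graphs

The lower bound uses unweighted graphs, so it also holds when nonnegative edge weights are allowed. The upper bounds lose a factor of $O(\log n)$, by the grouping of weights in [FKP, Section 5.2].

Scale the largest weight to 1, so that $\mathrm{opt}\ge1$. Since $X_{uv}\le1$, edges of weight below $n^{-2}$ contribute at most 1 to the objective. The other edges fall into $O(\log n)$ classes, with weights within a factor of 2 in each class. Apply Theorem 3.1 to each class. Both results of the introduction thus hold for nonnegative weights as well.

## Appendix

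It remains to prove the lemma used in Section 4.2.

**Lemma 4.4:** *Let $f$ map transversals to $[0,1]$. One can choose sets $F(S)\subseteq S$ with $|F(S)|\le t$ so that, with $z'_e=z_e-\mathbf 1[e\subseteq F(S)]$, every unit vector $a$ satisfies*
$$\mathbb E\Big[f\cdot\Big(\sum_ea_ez'_e\Big)^2\Big]=O(\mu t^4)\,(\mathbb Ef+\delta).$$

We need a tail bound for linear forms. If $|\alpha|\le\lambda$ and $|\alpha|_\infty\le\lambda\sqrt\mu$, then for a uniform transversal,
$$\Pr\Big[\Big|\sum_v\alpha_vz_v\Big|>2t\lambda\sqrt\mu\Big]\le3\exp(-t). \tag{8}$$
Indeed, the contributions of the parts are independent and centered. Each is at most $2\lambda\sqrt\mu$ in absolute value, and their variances sum to at most $\mu\lambda^2$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E\exp\Big(\pm\sum_v\alpha_vz_v\big/(2\lambda\sqrt\mu)\Big)\le\exp(1/4),$$
and (8) follows from Markov's inequality.

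**Proof:** *Choosing the sets.* Start with the family $\mathcal T$ of all transversals, and repeat the following while $\mathbb E[f\mathbf 1_{\mathcal T}]>2^{-t}$.

1. Let $P$ be the distribution proportional to $f\mathbf 1_{\mathcal T}$.
2. Choose an inclusion-maximal vertex set $F$ with $P(F\subseteq S)\ge(2\mu)^{|F|}$. The empty set satisfies this inequality, so such a set exists.
3. Remove from $\mathcal T$ all transversals containing $F$. Call them a *class*, and set $F(S)=F$ on this class.

On the transversals left at the end, set $F(S)=\emptyset$.

In step 2 we have $P(F\subseteq S)\le2^t\mu^{|F|}$, so $|F|\le t$. Let $P_F$ be the distribution proportional to $f$ on the class. By maximality,
$$P_F(J\subseteq S)\le(2\mu)^{|J|}\quad\text{for every }J\text{ disjoint from }F. \tag{9}$$

Now fix a unit vector $a$. Call a pair $e$ *heavy* if $|a_e|>\sqrt\mu$, and *light* otherwise. There are at most $1/\mu$ heavy pairs, and their values $|a_e|$ sum to at most $1/\sqrt\mu$. Also $|z_e-\mathbf 1[e\subseteq S]|\le2\mu$. Therefore
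$$\Big|\sum_ea_ez'_e\Big|\le|L|+U+(t^2/2+2)\sqrt\mu, \tag{10}$$
where
$$L=\sum_{e\text{ light}}a_ez_e,\qquad U=\sum_{e\text{ heavy}}|a_e|\,\mathbf 1[e\subseteq S,\ e\not\subseteq F(S)].$$

*Heavy pairs.* Consider one class, with the distribution $P_F$. For $u\in F$, the heavy pairs $\{u,v\}$ with $v\notin F$ contribute $\sum_v|a_{uv}|s_v$ to $U$. By (9), the second moment of this sum is at most
$$2\mu\sum_va_{uv}^2+4\mu^2\Big(\sum_v|a_{uv}|\Big)^2\le6\mu .$$
For the heavy pairs disjoint from $F$, the square of their contribution is at most the number of them inside $S$, by the Cauchy–Schwarz inequality. By (9), this number has mean at most $4\mu^2/\mu=4\mu$.

So the second moment of $U$ on each class is at most $(t\sqrt{6\mu}+2\sqrt\mu)^2$. On the leftover transversals we use $U\le k$. Altogether,
$$\mathbb E[fU^2]\le O(\mu t^2)\,\mathbb Ef+k^22^{-t}. \tag{11}$$

*Light pairs.* Set the heavy entries of $a$ to zero. Color the parts red or blue uniformly and independently, and let $L'$ be the sum of $a_ez_e$ over the pairs that receive both colors. The average of $2L'$ over colorings is $L$. By convexity, it suffices to bound $\mathbb E[fL'^2]$ for each fixed coloring. Write
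$$L'=\sum_{v\text{ blue}}\alpha_vz_v,\qquad\alpha_v=\sum_{u\text{ red}}a_{uv}z_u .$$

By (8) with $\lambda=1$, we have $|\alpha|_\infty\le2t\sqrt\mu$ except with probability $3n\exp(-t)$.

Next, $\mathbb E|\alpha|^2\le\mu\le1$. Changing the chosen vertex of one red part changes $|\alpha|$ by at most $\sqrt2$ times the Euclidean norm of the entries of $a$ that meet this part. The squares of these bounds sum to at most 2. By the bounded differences inequality, $|\alpha|\le1+\sqrt t\le2t$ except with probability $\exp(-t)$.

Condition on red choices for which both bounds hold, and apply (8) to the blue parts with $\lambda=2t$. We conclude that $|L'|\le4t^2\sqrt\mu$ except with total probability $(3n+4)\exp(-t)$. Moreover $|L'|\le k$ always, since $\sum_ez_e^2\le k^2$. As $f\le1$,
$$\mathbb E[fL^2]\le O(\mu t^4)\,\mathbb Ef+O(n^32^{-t}). \tag{12}$$

Finally, $n^32^{-t}\le\mu\delta$. Substituting (11) and (12) into (10) proves the lemma. $\square$
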